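# Bayesian Voting by Secret Ballot is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study myopic Bayesian voters who hold conditionally independent signals about a binary state and vote repeatedly for the more likely state. When every vote is public, their decisions are known to be computable in polynomial time. We show that if only the tally of each round is announced, computing a vote is complete for $\mathrm P^{\mathrm{PP}}$, a class that contains the polynomial hierarchy. This holds for binary signals whose distributions vary across voters, and for i.i.d. signals with polynomially many values. It is equally hard to tell near certainty of one state from near certainty of the other, or to predict the final verdict from all the private signals. The results are worst-case: our instances use exponentially small signal probabilities and polynomially many rounds. We also give polynomial-time algorithms for a bounded number of rounds, and for boundedly many kinds of voters and signals.

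**Keywords:** Observational learning, group decision-making, secret ballot, computational complexity.

## 1. Introduction

Juries, hiring committees and conclaves often vote several times before they agree. Each round tells the members something about the evidence held by their colleagues. In many such bodies the ballot is secret, so the members learn how many votes each option received but not who cast them.

The theory of such exchanges goes back to Aumann (1976) and Geanakoplos and Polemarchakis (1982), and Gale and Kariv (2003) developed it for networks. Hązła, Jadbabaie, Mossel and Rahimian (2021) asked what the exchange demands computationally. They proved that Bayesian actions are NP-hard to compute on general networks. They also gave a polynomial-time algorithm for *transitive* networks, where an agent sees everything that her neighbors see. This class includes the complete graph, that is, voting by roll call, which Mossel and Tamuz (2013) had solved earlier.

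These results suggest that the difficulty comes from observations that some agents make and others miss. Hązła et al. point out that their reductions depend on the network, and they explain the transitive algorithm by the absence of hidden observations. One might therefore expect the algorithm to extend to other procedures in which everybody hears the same announcements. The secret ballot is a natural test, and it is the procedure of the papal conclave, one of their motivating examples. We show that there is no such extension unless $\mathrm P=\mathrm{PP}$.

### 1.1. Our contributions

We take repeated voting on the complete graph and change one rule: only the number of votes for each state is announced. There is no network for a reduction to design, and all voters have the same prior, utility and public observations.

Our main result (Theorems 1 and 3) determines the complexity of this model. Computing a vote is $\mathrm P^{\mathrm{PP}}$-complete, and so is computing the eventual verdict from the full signal profile. With $n$ voters, it is just as hard to distinguish a belief of at most $2^{-n}$ from one of at least $1-2^{-n}$. Each statement holds for heterogeneous voters with binary signals, and for identical voters with at most $n$ signal values. Under a roll call, all these tasks take polynomial time.

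The difficulty does not come only from close decisions. Computing a vote stays NP-hard when, after the opening round, every voter is nearly certain of the state whichever signal she holds (Theorem 2).

Finally, Theorem 4 gives efficient algorithms when there are few rounds, few kinds of voters and signals, or few voters per ballot box. Our hard instances have exponentially small signal probabilities, and we discuss this limitation in Subsection 3.2.

### 1.2. Related work

The closest lower bounds are those of Hązła et al. (2021) and their follow-up (Hązła et al. 2019), which proves PSPACE-hardness on general networks. We borrow two ideas from them: representing witnesses by signal profiles, and using auxiliary signals to cancel unwanted shifts in beliefs. Their reductions impose a constraint by adding an agent who observes a chosen set of other agents. That device is unavailable here, and our main technical task is to make the voting rounds impose the constraints. We know of no earlier hardness result for repeated Bayesian voting with conditionally independent signals in which all announcements are public.

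On the algorithmic side, there are results for trees (Kanoria and Tamuz 2011), for Gaussian signals (Mossel et al. 2016), and for approximate agreement between two agents (Aaronson 2005).

McKelvey and Page (1986) showed that common knowledge of a suitable aggregate of beliefs forces consensus. Feigenbaum et al. (2005) studied which functions a market computes when traders see only the price, and how many rounds it takes. Our Proposition 1 combines their dimension argument with the no-betting argument of Sebenius and Geanakoplos (1983). The last stage of our reduction uses the observation of Geanakoplos and Polemarchakis (1982) that an unchanging announcement can keep conveying information.

Probabilistic inference is known to be hard when the input is a graphical model (Roth 1996) or a circuit that generates the signal (Liu 2026). There the hard structure is supplied with the distribution. Our signals are independent given the state and have explicitly listed probabilities, so all such structure has to be created by the voters' own behavior.

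## 2. The Secret Ballot Model

The state $\theta$ is uniform on $\{0,1\}$. A *committee* has $n$ voters. Voter $i$ receives a signal $s_i$ from a finite set $\mathcal S_i$, with distribution $\mathbb P_{i,\theta}$. The signals are independent given $\theta$, and $\mathbb P_\theta$ denotes their joint distribution. All signal probabilities are positive rationals, written in binary, and are common knowledge.

In round $t=0,1,\dots$, voter $i$ forms the belief
$$\mu_{i,t}=\mathbb P(\theta=1\mid s_i,T_0,\dots,T_{t-1}).$$
She votes 1 if $\mu_{i,t}>1/2$ and votes 0 otherwise. The *tally* $T_t$, which is the number of votes for 1, is then announced.

Let $H_t$ be the set of signal profiles that produce $T_0,\dots,T_{t-1}$. Thus $H_0$ contains all profiles. The voting rules $A_{i,t}$ and the sets $H_t$ satisfy
$$A_{i,t}(s)=1\iff \mathbb P_1(H_t\cap\{s_i=s\})>\mathbb P_0(H_t\cap\{s_i=s\}),\tag{1}$$
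$$H_{t+1}=\Big\{\bar s\in H_t:\ \sum_i A_{i,t}(s_i)=T_t\Big\}.\tag{2}$$

**Problem 1 (SECRET-VOTE).** Given a committee, a voter $i$, her signal $s$ and a list of tallies $T_0,\dots,T_{t-1}$, compute $A_{i,t}(s)$.

The process always ends in agreement, as we prove in Appendix D.

**Proposition 1 (Unanimity).** *From round $\sum_i(|\mathcal S_i|-1)$ on, the vote is unanimous and does not change.*

We call this final vote the *verdict*. An analyst who knows every signal faces the following problem.

**Problem 2 (VERDICT).** Given a committee and a signal profile, compute the verdict.

### 2.1. Binary and I.I.D. Committees

A committee is *binary* if every voter has two possible signals, as in the binary action model of Hązła et al. (2021). It is *i.i.d.* if all voters have the same signal set and distributions. If a committee is both, the first tally reveals all the evidence. We will show that neither restriction helps on its own.

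**Example 1 (Three Voters).** Let three binary signals equal $\theta$ with probabilities $9/10$, $3/5$ and $3/5$, and let the profile be $(1,0,0)$. In round 0 everyone votes her signal. After a roll call, all beliefs would be $4/5$. After a secret ballot, voter 2 cannot tell $(1,0,0)$ from $(0,0,1)$, and her belief is $2/5$. Given $T_0=1$, voters 2 and 3 vote 0 with either signal, while voter 1 votes her signal again. Hence $T_1=s_1$. Each tally thus reveals a linear equation in the signals, and earlier tallies determine which equation it is.

### 2.2. Counting Classes

Deciding whether a Boolean circuit accepts more than half of its inputs is complete for PP. The class $\mathrm P^{\mathrm{PP}}$ consists of the decision problems solvable in polynomial time with an oracle for this question. It equals $\mathrm P^{\#\mathrm P}$ and lies within PSPACE (see Arora and Barak 2009). It contains the polynomial hierarchy (Toda 1991). All our hardness results use polynomial-time many-one reductions.

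## 3. Hardness of Voting by Secret Ballot

**Theorem 1 (Votes, Beliefs and Verdicts).** *The following problems are $\mathrm P^{\mathrm{PP}}$-hard, both for binary committees and for i.i.d. committees with at most $n$ signal values:*

1. *SECRET-VOTE;*
2. *distinguishing $\mu_{i,t}\le2^{-n}$ from $\mu_{i,t}\ge1-2^{-n}$, given a signal and a list of tallies that together have positive probability;*
3. *VERDICT.*

*Proof sketch.* The full proof is in Appendices A–C. It has three steps.

First, we let most voters receive a *blank* signal and a few receive rare *clues*. A clue has a cost, which measures how unlikely it is, and a value, which measures how strongly it favors state 1. A voter's belief is governed by the cheapest explanations of the tallies that agree with her own signal. Blank voters follow public opinion, and the holders of certain clues dissent from it. A tally therefore counts the dissenting clues that are present.

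Second, we control which clues dissent. A clue dissents when its value outweighs the public evidence. Once a tally has counted a set of clues, a common part of their values becomes public evidence, and only the remainder matters afterwards. We write values as numbers with a constant number of digits in a polynomial base. Each digit names a class containing the clue. A fixed list of tallies reads the digits in turn and establishes that at most one clue is present from each class. Cheap *filler* clues keep the best explanations simple during this process, and *counterweight* clues reset the public evidence after each step. A final count leaves exactly those explanations that encode computations of a circuit of our choice.

Third, the committee makes adaptive PP queries. There is a clue for each possible answer to each query. At stage $j$, a holder of the wrong answer to query $j$ would dissent, and nobody else would. The vote is unanimous, so that answer is eliminated. This also removes the explanation that kept the holders of answers to query $j+1$ from dissenting. Each of these tallies is zero, so the reduction can list them without knowing any answer. At the last stage, one voter is nearly certain that $\theta$ equals the output of the oracle computation. Her vote then determines the verdict. $\square$

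**Remark 1.** The reduction also outputs a signal profile that generates the listed tallies. The problem is therefore hard even for a voter who is handed one explanation of everything she has seen.

Call an input of SECRET-VOTE *clear-cut* if it has positive probability and satisfies the following condition. In every round $1,\dots,t$, every voter, with every signal compatible with the earlier tallies, has a belief within $2^{-n}$ of 0 or 1.

**Theorem 2 (Clear-Cut Inputs).** *SECRET-VOTE is NP-hard on clear-cut inputs, for both classes of committees in Theorem 1.*

*Proof sketch.* The first two steps above involve no close decisions after round 0. We apply them to a circuit that evaluates a formula, and we let one satisfying assignment outweigh all the others. Appendix C has the details. $\square$

We next discuss the scope of these results.

### 3.1. Close Decisions

Theorem 2 cannot be raised to $\mathrm P^{\mathrm{PP}}$-hardness unless the polynomial hierarchy collapses. The rules of round 0 can be read from the input. On clear-cut inputs, the later rules are determined by constant-factor estimates of the probabilities in (1). Such estimates are computable in randomized polynomial time with an NP oracle (Stockmeyer 1985), and the collapse would follow from Toda's theorem. In the proof of Theorem 1, the close decisions after round 0 belong to holders of clues that nobody actually has. The voters must still work out what those holders would do in order to interpret a unanimous vote.

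### 3.2. Rare Signals and Worst-Case Histories

Our signal probabilities have polynomially many bits, but they are exponentially close to 0 or 1. The hard histories are exponentially unlikely, as in Hązła et al. (2021). We prove nothing about typical histories. Their network reductions can also be carried out with one fixed signal distribution. For secret ballots that restriction makes the problem easy, by Theorem 4(b).

### 3.3. Comparison with Networks

Voting on networks is PSPACE-hard (Hązła et al. 2019), while Theorem 3 places secret ballots in $\mathrm P^{\mathrm{PP}}$. If $\mathrm P\ne\mathrm P^{\mathrm{PP}}\ne\mathrm{PSPACE}$, secret ballots therefore lie strictly between roll calls and general networks.

## 4. Algorithms for Secret Ballots

Hązła et al. (2021) compute actions by keeping lists of signal profiles and eliminating the impossible ones. Here one public list suffices, and it can be stored as a system of equations.

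> **Algorithm 1: TALLY-ELIMINATION**
>
> **Input:** A committee and tallies $T_0,\dots,T_{t-1}$.
> **Output:** The voting rules of rounds $0,\dots,t$.
>
> For $\tau=0,\dots,t$:
> 1. For all $i$, $s$ and $\theta$, compute the $\mathbb P_\theta$-probability that $s_i=s$ and all stored equations hold.
> 2. Obtain $A_{i,\tau}$ from (1).
> 3. If $\tau<t$, store the equation $\sum_iA_{i,\tau}(s_i)=T_\tau$.

Only step 1 is expensive. Appendix D implements it in several ways and proves the next two theorems.

**Theorem 3 (Matching Upper Bound).** *For arbitrary committees, SECRET-VOTE and VERDICT belong to $\mathrm P^{\mathrm{PP}}$. Hence both are $\mathrm P^{\mathrm{PP}}$-complete.*

**Theorem 4 (Tractable Cases).** *Let $M=\max_i|\mathcal S_i|$. Up to a factor polynomial in the input length, SECRET-VOTE can be solved in time:*

*(a) $(n+1)^t$ in round $t$;*

*(b) $(n+1)^{gM}$ if the voters have $g$ distinct signal structures;*

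*(c) $M^\beta$ in the variant where the voters are divided among fixed, publicly known ballot boxes of size at most $\beta$, and the tally of each box is announced.*

Part (c) with $\beta=1$ is the roll call. For binary signals it remains polynomial up to $\beta=O(\log n)$. On the other hand, boxes of size $n^\delta$ give a $\mathrm P^{\mathrm{PP}}$-hard problem for every fixed $\delta>0$. To see this, pad the instances of Theorem 1 with voters who have uninformative signals and boxes of their own.

## 5. Conclusions, Open Problems, and Future Directions

Removing the names from the ballots raises the worst-case complexity of Bayesian voting from polynomial time to $\mathrm P^{\mathrm{PP}}$-complete. Thus public observations, independent evidence and identical voters do not together guarantee tractability.

We leave open whether hardness persists for binary committees whose signal probabilities are bounded away from 0 and 1. We also do not know the complexity for typical signal profiles, or for tallies announced with noise. Noise would give cheap explanations for the tallies that our construction explains by rare clues, so that case appears to need different methods.

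## Appendix A. From Clue Systems to Committees

We define a combinatorial process and show that both kinds of committees can carry it out.

### A.1. Clue Systems

A *clue system* consists of a finite set $Q$ of clues, integer *costs* $c_q\ge1$, integer *values* $v_q\ne0$, and an integer *offset* $S\ge1$. These numbers are written in unary. A clue is positive or negative according to its value.

A *configuration* is a vector $x\in\mathbb Z_{\ge0}^Q$. Write $x(R)=\sum_{q\in R}x_q$. The size, cost and value of $x$ are
$$|x|=x(Q),\qquad c(x)=\sum_qc_qx_q,\qquad V(x)=-S+\sum_qv_qx_q.$$
For a set $X$ of configurations, let $X^q=\{x\in X:x_q\ge1\}$. A nonempty $X$ has finitely many cheapest members. Those among them with the largest $|V|$ are its *leading* members.

**Definition 1 (Signs).** Suppose that the cheapest members of a nonempty set $X$ have size less than $S$, and that its leading members have nonzero value. Then $X$ *has sign* $\sigma\in\{+,-\}$ if at least one of the following holds.

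(i) The value of every leading member has sign $\sigma$. In this case the sign is *firm*.

(ii) The leading members are 0/1 vectors, all with the same number of positive clues and all with the same number of negative clues, and a strict majority of them have value of sign $\sigma$.

**Definition 2 (Runs).** A set $X$ is *regular* if it has a firm sign and every nonempty $X^q$ has a sign. Its set of *dissenters* $D(X)$ consists of the clues $q$ for which $X^q$ is nonempty and has the sign opposite to that of $X$. A *run* is a finite sequence of nonempty sets $X_1,X_2,\dots$, all regular except possibly the last, such that
$$X_1=\mathbb Z_{\ge0}^Q,\qquad X_{t+1}=\{x\in X_t:\ x(D(X_t))=d_t\}$$
for some integers $d_t$.

### A.2. The Two Committees

We use the clues as signals, together with a *blank* signal and a *reserve* signal $o$.

- The binary committee has a group of $2S$ voters for each $q\in Q\cup\{o\}$. Their possible signals are $q$ and blank.
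- The i.i.d. committee has $3S$ voters, each with signal set $Q\cup\{o,\text{blank}\}$.

For negative clues put $e_q=-1$. For positive clues put $e_q=1$ in the binary committee and $e_q=0$ in the i.i.d. committee. Define
$$\hat c_o=1,\quad \hat v_o=-1,\qquad \hat c_q=3c_q-e_q,\quad \hat v_q=v_q+e_q\quad(q\in Q).$$
For $q\in Q$ we have $\hat c_q\ge2$, and $\hat v_q$ has the sign of $v_q$. With $n$ the number of voters, let
$$N=(|Q|+2)^n,\qquad \Lambda=N^3,\qquad W=n\max_{q\in Q\cup\{o\}}|\hat v_q|,\qquad \varepsilon=\Lambda^{-W-2}.$$
In state $\theta$, each voter draws one of her possible signals with probability proportional to
$$\pi_\theta(\text{blank})=1,\qquad \pi_\theta(q)=\varepsilon^{\hat c_q}\Lambda^{(2\theta-1)\hat v_q}\quad(q\in Q\cup\{o\}).$$
Both committees can be written down in polynomial time.

The configuration $x$ of a signal profile counts the holders of each clue in $Q$. Let $x_o$ be the number of holders of $o$. The profile is *balanced* if $x_o=S+\sum_{q\in Q}e_qx_q$.

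**Lemma 1 (Realization).** *For either committee there is an efficiently computable tally $T_0$ with the following properties. Given a run, put $T_t=d_t$ if $X_t$ is negative and $T_t=n-d_t$ if $X_t$ is positive.*

*(a) For every $X_t$ in the run, $H_t$ is the set of balanced profiles with configuration in $X_t$.*

*(b) Suppose $X_t$ is regular. In round $t$, a holder of $q\in Q$ follows the sign of $X_t^q$, and a holder of $o$ or blank follows the sign of $X_t$. Here $+$ means voting 1. If the sign she follows is firm, her belief is within $2^{-n}$ of her vote.*

*(c) Every configuration of size less than $S$ comes from an efficiently computable balanced profile. A balanced profile of positive value is more likely in state 1 than in state 0.*

*Proof.* **Probabilities of profiles.** There are at most $N$ profiles. Every nonblank weight is at most $\varepsilon\Lambda^W=\Lambda^{-2}$. Hence the product $\Omega_\theta$ of the voters' normalizing constants satisfies
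$$1\le\Omega_\theta\le\big(1+(|Q|+1)\Lambda^{-2}\big)^n\le1+1/\Lambda.$$
In a balanced profile $\bar s$ with configuration $x$, the numbers $\hat c$ of the nonblank signals add up to $3c(x)+S$, and the numbers $\hat v$ add up to $V(x)$. So $|V(x)|\le W$, and
$$\mathbb P_\theta(\bar s)=\varepsilon^{3c(x)+S}\Lambda^{(2\theta-1)V(x)}/\Omega_\theta.\tag{3}$$
This gives the second claim of (c).

If $|x|<S$, balance requires a number $x_o$ between $1$ and $2S-1$. Both committees have room for these signals, with a blank voter left over (in each group, for the binary committee). This proves the first claim of (c). By symmetry, we may moreover prescribe the signal of any one voter to be blank, $o$, or a clue present in $x$, provided it belongs to her signal set.

**Round 0.** In the binary committee, a voter in group $q$ with $\hat v_q>0$ votes 1 exactly when she holds $q$. If $\hat v_q<0$, she votes 1 exactly when she is blank.

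In the i.i.d. committee, let $\omega_\theta\in[1,1+1/\Lambda]$ be the normalizing constant of one voter. Signal $q$ has likelihood ratio $\Lambda^{2\hat v_q}\omega_0/\omega_1$, so its holder follows the sign of $\hat v_q$. A blank voter votes 1, because
$$\omega_0-\omega_1\ge\varepsilon(\Lambda-\Lambda^{-1})-|Q|\varepsilon^2\Lambda^W>0.$$

In both committees the tally is therefore a known constant plus $\sum_{q\in Q}e_qx_q-x_o$. Let $T_0$ be that constant minus $S$. Then $H_1$ is the set of balanced profiles, which is (a) for $t=1$.

**Later rounds.** Assume (a) for $t$, and let $X_t$ be regular. Fix a voter and a signal. Let $B$ be the set of profiles in $H_t$ that give her this signal. Put $Y=X_t^q$ if the signal is $q\in Q$, and $Y=X_t$ otherwise. If $Y$ is empty, so is $B$, and there is nothing to prove.

Otherwise, every profile in $B$ has its configuration in $Y$. Every cheapest member of $Y$ arises in this way, since its size is less than $S$. Let $c^*$ and $h\ge1$ be the cost and absolute value of the leading members of $Y$. Let $N_1$ and $N_0$ count the profiles in $B$ of cost $c^*$ and value $h$ and $-h$, respectively.

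Divide the numerator of (3) by $\varepsilon^{3c^*+S}\Lambda^h$. In state $\theta$, each of the $N_\theta$ counted profiles gives 1. Any other profile of cost $c^*$ gives at most $1/\Lambda$. A costlier profile gives at most $\varepsilon^3\Lambda^W\le1/\Lambda$. Using the bounds on $\Omega_\theta$, we get
$$\left|\frac{\mathbb P_\theta(B)}{\varepsilon^{3c^*+S}\Lambda^h}-N_\theta\right|\le\frac N\Lambda=N^{-2}.\tag{4}$$

If the sign of $Y$ is firm, one of $N_0,N_1$ is zero and the other is at least 1. By (4), the disfavored state has posterior probability at most $N^{-2}/(1-N^{-2})\le2^{-n}$.

If the sign is not firm, then $Y=X_t^q$ and case (ii) of Definition 1 applies. The number of profiles in $B$ with a given leading configuration $x$ is
$$(2S)^{|x|-1}\binom{2S}{x_o}\qquad\text{or}\qquad\frac{(n-1)!}{x_o!\,(n-|x|-x_o)!}$$
in the binary and i.i.d. committee, respectively. Both $|x|$ and $x_o$ are determined by the numbers of positive and negative clues in $x$. So all leading configurations have the same multiplicity, and the nonzero integer $N_1-N_0$ has the sign of $Y$. By (4), the vote follows that sign. This proves (b).

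Finally, in a profile of $H_t$ with configuration $x$, exactly $x(D(X_t))$ voters vote against the sign of $X_t$. Equation (2) now gives (a) for $t+1$. $\square$

## Appendix B. Encoding a Circuit in the Tallies

### B.1. Packing Constraints

A *packing instance* consists of a set $J$ of *pieces*, an integer $k\ge1$, and six *layers*. Layer $p$ is a list of pairwise disjoint, possibly empty *classes* $C_{p,1},\dots,C_{p,k}\subseteq J$. The classes of layer 1 cover $J$. Each piece has an integer *surcharge* $\gamma_q\ge0$, written in unary, and a *bonus* $u_q\in\{0,\dots,7\}$. We extend $\gamma$ and $u$ to sets by summation.

A *solution* is a set of $k$ pieces that meets every class at most once. We require that:

- every solution meets every nonempty class;
- some solution has surcharge zero;
- pieces of surcharge zero have bonus zero.

**Lemma 2 (Packing).** *From a packing instance one can construct in polynomial time a clue system whose positive clues include $J$, together with the numbers $d_t$ of a run $X_1,\dots,X_{t^*+1}$, where $t^*=12k+2$. The run has the following properties.*

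*(a) For $t\le t^*$, the signs of $X_t$ and of all nonempty $X_t^q$ are firm. The set $X_t$ is negative for odd $t$ and positive for even $t$.*

*(b) The last set is $X^*=\{x^\circ+\mathbf 1_U:U\text{ is a solution}\}$, where $x^\circ$ is an explicit 0/1 vector that vanishes on $J$.*

*(c) The configuration $x^\circ+\mathbf 1_U$ has size less than $S$ and value $-3+u(U)$. Its cost is $\gamma(U)$ plus a constant independent of $U$.*

*Proof.* **Construction.** The clues are the pieces, the *fillers* $f_{p,r}$, the *counterweights* $g_{p,r}$, where $1\le p\le6$ and $1\le r\le k$, and one more counterweight $g_*$. Put $\gamma_q=u_q=0$ for $q\notin J$. We call $C_{p,r}\cup\{f_{p,r}\}$ *station* $r$ of layer $p$. Let
$$S_p=(10k^2)^{8-p}\quad(1\le p\le7),\qquad S=S_1.$$

Each round $t\le t^*$ is assigned a set of clues $R_t$, a count $d_t$ and an increment $\alpha_t$. The pairs $(p,r)$ are taken in lexicographic order, and each contributes an *up round* followed by a *down round*. Two last rounds follow, which we regard as layer 7.

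| Round | $R_t$ | $d_t$ | $\alpha_t$ |
|---|---|---|---|
| up $(p,r)$ | union of stations $r,\dots,k$ of layer $p$ | $k-r+1$ | $2S_p$ |
| down $(p,r)$, $r<k$ | $\{g_{p,r},\dots,g_{p,k}\}$ | $1$ | $-2S_p(k-r+1)$ |
| down $(p,k)$ | $\{g_{p,k}\}$ | $1$ | $-S_p-S_{p+1}$ |
| last up | $J$ | $k$ | $2S_7$ |
| last down | $\{g_*\}$ | $1$ | $-(2k-1)S_7-3$ |

Define the *remaining* cost and value of a clue at time $t$ by
$$c_q^t=\gamma_q+|\{\tau\ge t:q\in R_\tau\}|,\qquad v_q^t=u_q+\sum_{\tau\ge t:\ q\in R_\tau}\alpha_\tau.$$
The clue system has $c_q=c_q^1$ and $v_q=v_q^1$. All these numbers are polynomially bounded. Every clue lies in some $R_t$, so costs are at least 1. Pieces and fillers occur only in up rounds and are positive. Counterweights occur only in down rounds and are negative.

Let $X_t=\{x:x(R_\tau)=d_\tau\text{ for all }\tau<t\}$. We must show that $X_t$ is regular with $D(X_t)=R_t$. Put $L_t=-S+\sum_{\tau<t}\alpha_\tau d_\tau$. For $x\in X_t$,
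$$c(x)=\sum_{\tau<t}d_\tau+\sum_qc_q^tx_q,\qquad V(x)=L_t+\sum_qv_q^tx_q.\tag{5}$$
By induction from the table, $L_t=-S_p$ in every up round of layer $p$, and $L_t\ge S_p$ in every down round of layer $p$. Also $L_{t^*+1}=-3$.

**Cheapest configurations for $t<t^*$.** Call a clue *spent* if it lies in no $R_\tau$ with $\tau\ge t$. No piece is spent, since $R_{t^*-1}=J$. Hence spent clues have remaining cost and value zero. Unspent clues have positive remaining cost.

Suppose that $\rho_p$ up rounds and $\rho'_p$ down rounds of layer $p\le6$ precede round $t$. The equations defining $X_t$ say the following.

- If $\rho_p\ge1$, each station $r<\rho_p$ of layer $p$ holds exactly one clue. Stations $\rho_p,\dots,k$ together hold $k-\rho_p+1$ clues, counted with multiplicity.
- If $\rho'_p\ge1$, the clues $g_{p,r}$ with $r<\rho'_p$ are absent. Those with $r\ge\rho'_p$ have total multiplicity one.

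Form a *base* configuration as follows. For each layer with $\rho_p\ge1$, take one copy of each $f_{p,r}$ with $r<\rho_p$, and $k-\rho_p+1$ copies of $f_{p,\rho_p}$. For each layer with $\rho_p'\ge1$, take one copy of $g_{p,\rho'_p}$. The base lies in $X_t$ and consists of spent clues. It contains every spent clue $q$ for which $X_t^q$ is nonempty.

Any unspent clue $q$ can be inserted into the base without leaving $X_t$. For each layer $p$ with $\rho_p\ge1$ in which $q$ belongs to a station $r$, remove one copy of $f_{p,\min(r,\rho_p)}$. If $q=g_{p,r}$ and $\rho'_p\ge1$, remove $g_{p,\rho'_p}$. Then add $q$.

By (5), the cheapest members of $X_t$ therefore contain no unspent clue. The same holds for a nonempty $X_t^q$ with $q$ spent. For unspent $q$, the cheapest members of $X_t^q$ contain one copy of $q$ and no other unspent clue. All these configurations have size at most $6(k+1)+1<S$. Their value is exactly $L_t$ for $X_t$, and exactly $L_t+v_q^t$ for $X_t^q$.

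**Dissenters for $t<t^*$.** Let round $t$ belong to layer $p$. In any layer $p'$, the sum of $|\alpha_\tau|$ over the up rounds is at most $2k^2S_{p'}$, and so is the sum over the down rounds. Thus the bonus and the layers after $p$ contribute to $|v_q^t|$ at most
$$7+2k^2\sum_{p<p'\le7}S_{p'}<S_p.$$
Within a layer, the sets of the up rounds decrease, as do those of the down rounds.

In an up round, $L_t=-S_p$. If $q\in R_t$, then $v_q^t\ge2S_p$, so $L_t+v_q^t>0$. A piece or filler outside $R_t$ has $v_q^t<S_p$, and a counterweight has $v_q^t\le0$. For these clues $L_t+v_q^t<0$.

In a down round, $L_t\ge S_p$. If $q\in R_t$, then $L_t+v_q^t\le L_t+\alpha_t=L_{t+1}<0$. A counterweight outside $R_t$ has $v_q^t>-S_p$, and a piece or filler has $v_q^t\ge0$. For these clues $L_t+v_q^t>0$.

In both cases all signs are firm and $D(X_t)=R_t$.

**The last round.** In a member of $X_{t^*}$, every station holds exactly one clue and there are $k$ pieces in total. Since layer 1 covers $J$, the pieces are distinct and form a solution $U$. A solution meets every nonempty class, so the fillers present are those of the empty classes. The counterweights present are one copy of each $g_{p,k}$ and any number of copies of $g_*$. Conversely, all such configurations belong to $X_{t^*}$.

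The cheapest members of $X_{t^*}$, and of each nonempty $X_{t^*}^q$ with $q\ne g_*$, omit $g_*$. Their values are $L_{t^*}+u(U)>0$. The cheapest members of $X_{t^*}^{g_*}$ have one copy of $g_*$ and $\gamma(U)=0$. Hence they have $u(U)=0$ and value $-3$. All these sizes are at most $7k+7<S$. So the signs are firm and $D(X_{t^*})=\{g_*\}$.

The equation $x_{g_*}=1$ now gives (b), and (5) at time $t^*+1$ gives (c). $\square$

### B.2. Pattern Circuits

A *pattern circuit* is a Boolean circuit $\Gamma$ with one output bit for each element of a set of *markers*. It maps an input $w$ to a set of markers $\Gamma(w)$, and we require that $\Gamma(w)=\varnothing$ for some $w$. Each marker has a unary integer surcharge of at least 1 and a bonus in $\{0,\dots,7\}$.

**Lemma 3 (Circuits).** *From a pattern circuit one can construct in polynomial time a packing instance with $|J|\le8k$ whose pieces include the markers, such that:*

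*(a) pieces other than markers have surcharge and bonus zero;*

*(b) solutions correspond bijectively to pairs $(w,b)$ with $b\in\{0,1\}$, and the markers in solution $(w,b)$ are $\Gamma(w)$ if $b=1$ and none if $b=0$;*

*(c) every nonmarker piece that occurs in a solution also occurs in a solution without markers.*

*Proof.* Add a new input $b$, the *switch*. For each marker add a *terminal* node, which receives that marker's output wire and a copy of the switch. Use gates of fan-in at most two and explicit copying nodes, and end unused wires in dummy nodes. Then every wire joins two nodes, and every node meets between one and three wires. Let $k$ be the number of nodes.

The pieces of a node are the assignments to its wires that respect its operation. Each input node has a single wire, and input, dummy and terminal nodes allow all assignments. We identify each marker with the piece $(1,1)$ of its terminal. Layer 1 has one class per node, containing the pieces of that node.

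Each wire shares an endpoint with at most four others. We can therefore color the wires greedily with colors $2,\dots,6$ so that each color is a matching. For a wire from $\nu$ to $\nu'$ and each $\xi\in\{0,1\}$, form a class in the layer of the wire's color. It consists of the pieces of $\nu$ that give the wire value $\xi$ and the pieces of $\nu'$ that give it value $1-\xi$. Each layer gets at most $k$ classes, which are disjoint, and we pad it with empty ones.

A solution selects one piece per node. The two pieces at the ends of a wire lie in different classes of that wire exactly when they agree on its value. So the solutions are the evaluations of the circuit on inputs $(w,b)$, and each meets every nonempty class. This gives (b). We assign surcharges and bonuses as in (a), and the requirements on a packing instance follow.

For (c), a piece of a node of $\Gamma$ is unchanged when we set $b=0$. A piece of a node that carries only the switch is unchanged when we choose $w$ with $\Gamma(w)=\varnothing$. A terminal piece with switch value 0 occurs only in solutions without markers. The terminal piece with output 0 and switch value 1 occurs in $(w,1)$ whenever $\Gamma(w)=\varnothing$. $\square$

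Apply Lemma 2 to this instance, and call the set of markers in a member of $X^*$ its *pattern*. The clue system has $|Q|\le20k+1$, so the i.i.d. committee has at most $n=3S$ signal values.

**Fact 1.** *Let $Y$ be obtained from $X^*$ by deleting all configurations that contain a marker from some given set. Then $Y$ is firmly negative, and so is every nonempty $Y^q$ for which $q$ is not a marker.*

*Proof.* Configurations with empty pattern are never deleted. They are the cheapest members of $X^*$ and have value $-3$. By Lemmas 2(b) and 3(c), each set in question contains one. $\square$

## Appendix C. Proofs of Theorems 1 and 2

### C.1. The Oracle Computation

Fix a language in $\mathrm P^{\mathrm{PP}}$ and an input string. We may assume that the machine makes exactly $m-1$ queries, each asking whether a circuit with $\ell_0\ge1$ inputs accepts more than half of them. To exclude ties, take the conjunction of each circuit with the disjunction of $\ell_0+1$ new variables. This multiplies the accepted fraction by $1-2^{-\ell_0-1}$, which preserves the answer and makes the fraction different from $1/2$.

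By simulating the machine, we obtain in polynomial time circuits $\varphi_j(b_1,\dots,b_{j-1},y)$ for $1\le j\le m$. For $j<m$, the circuit evaluates on $y$ the query made after answers $b_1,\dots,b_{j-1}$. The circuit $\varphi_m$ ignores $y$ and returns the machine's output. Define $z_j$ recursively as the strict majority value of $\varphi_j(z_1,\dots,z_{j-1},\cdot)$. The input belongs to the language exactly when $z_m=1$.

We use markers $Z_{j,b}$ for $1\le j\le m$ and $b\in\{0,1\}$, and four further markers $E,E^+,E^-,F$. The surcharge of $F$ is $m$, and every other marker has surcharge 1. The markers $E$ and $E^+$ have bonus 2, and the others have bonus 0.

The pattern circuit has exactly one input string for each object in the following table. All other strings, of which we keep at least one, give the empty pattern. We call $j$ the *level* of a test or shield.

| Object | Pattern | Surcharge | Value |
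|---|---|---|---|
| test $(j,b_1,\dots,b_j,y)$ with $\varphi_j(b_1,\dots,b_{j-1},y)\ne b_j$ | $Z_{1,b_1},\dots,Z_{j,b_j},E,E^+$ | $j+2$ | $+1$ |
| test $(j,b_1,\dots,b_j,y)$ with $\varphi_j(b_1,\dots,b_{j-1},y)=b_j$ | $Z_{1,b_1},\dots,Z_{j,b_j},E,E^-$ | $j+2$ | $-1$ |
| shield $(j,b_1,\dots,b_{j-2})$, $2\le j\le m$ | $Z_{1,b_1},\dots,Z_{j-2,b_{j-2}},Z_{j-1,0},Z_{j-1,1},Z_{j,0},Z_{j,1}$ | $j+2$ | $-3$ |
| four singletons | one of $E,E^+,E^-,F$ | $1$ or $m$ | $-1$ or $-3$ |
| planted object | $Z_{m,0},E,E^+,F$ | $m+3$ | $+1$ |

Apply Lemmas 3 and 2 to this circuit. Call $Z_{j,1-z_j}$ the *wrong marker* of index $j$. For $1\le j\le m+1$, let $Y_j$ consist of the members of $X^*$ that contain no wrong marker of index less than $j$.

**Lemma 4 (One Query per Round).** *Every $Y_j$ is regular and negative. For $j\le m$ we have $D(Y_j)=\{Z_{j,1-z_j}\}$, and $D(Y_{m+1})=\varnothing$.*

*Proof.* Fact 1 handles $Y_j$ and all clues that are not markers. For $q\in\{E,E^+,E^-,F\}$, the cheapest member of $Y_j^q$ has pattern $\{q\}$, so $Y_j^q$ is firmly negative.

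Now let $q=Z_{h,b}$. If it is wrong and $h<j$, then $Y_j^q$ is empty, so assume otherwise. Every pattern containing $q$ has surcharge at least $h+2$. Equality holds only for tests and shields of level $h$.

Suppose $h>j$. The wrong markers of the shield $(h,z_1,\dots,z_{h-2})$ have indices $h-1$ and $h$, both at least $j$. So this shield belongs to $Y_j^q$. Shields have value $-3$ and tests have value $\pm1$. Hence the leading members are shields, and $Y_j^q$ is firmly negative.

Suppose $h\le j$. Any shield of level $h$ contains the wrong marker of index $h-1<j$, so none belongs to $Y_j$. The leading members of $Y_j^q$ are exactly the tests $(h,z_1,\dots,z_{h-1},b,y)$, one for each $y$. By Lemma 2(b), they are 0/1 vectors that agree in their numbers of positive and of negative clues. A strict majority of them are positive if $b\ne z_h$, and a strict majority are negative if $b=z_h$. By Definition 1(ii), $Y_j^q$ has a sign, which is positive exactly when $q$ is wrong. Under our assumption, a wrong $q$ with $h\le j$ has $h=j$. $\square$

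### C.2. Hardness of Votes and Beliefs

By Lemma 4, the run of Lemma 2 continues through $X_{t^*+j}=Y_j$ for $j=1,\dots,m$, with all new counts $d_t$ equal to zero. Take either committee of Lemma 1. The tallies before round $t=t^*+m$ can be listed in polynomial time without knowing any $z_j$.

Let $w^\sharp$ encode the planted object, and let $x^\sharp\in X^*$ correspond to the solution $(w^\sharp,1)$. It contains no $Z_{h,b}$ with $h<m$, so $x^\sharp\in Y_m$. Use Lemma 1(c) to compute a balanced profile $\bar s^\sharp$ with configuration $x^\sharp$. By Lemma 1(a), this profile produces the listed tallies.

Let $i$ be the voter who holds $Z_{m,0}$ in $\bar s^\sharp$. Since $\varphi_m$ ignores $y$, the leading members of $Y_m^{Z_{m,0}}$ all have the same value. It is $+1$ if $z_m=1$ and $-1$ if $z_m=0$. The sign is thus firm, and Lemma 1(b) gives
$$|\mu_{i,t}-z_m|\le2^{-n}.$$
This proves parts 1 and 2 of Theorem 1.

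### C.3. Hardness of the Verdict

Run the committee on $\bar s^\sharp$ and consider round $t=t^*+m$.

If $z_m=0$, the only dissenter is $Z_{m,1}$, which nobody holds. The tally is zero and the run moves to $Y_{m+1}$. This set is regular and negative and has no dissenters. Everyone votes 0 in all later rounds.

If $z_m=1$, the only dissenter is $Z_{m,0}$. The tally is one and the run moves to $Y_m^{Z_{m,0}}$. This set consists of $x^\sharp$ and the tests $(m,z_1,\dots,z_{m-1},0,y)$, all of value $+1$. By Lemma 1(a) and (c), every profile in $H_{t+1}$ is more likely in state 1. Everyone votes 1 in all later rounds.

The verdict is therefore $z_m$, which completes the proof of Theorem 1. $\square$

### C.4. Proof of Theorem 2

Given a formula $\varphi$, use three markers $Z,E^+,E^-$, each of surcharge 1. Give $E^+$ bonus 7 and the others bonus 0. The pattern circuit maps $(0,y)$ to the empty pattern. It maps $(1,y)$ to $\{Z,E^+\}$ if $y$ satisfies $\varphi$, and to $\{Z,E^-\}$ otherwise. These two patterns have the same surcharge, and their values are $+4$ and $-3$.

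Hence $(X^*)^Z$ is firmly positive if $\varphi$ is satisfiable, and firmly negative otherwise. Each of $(X^*)^{E^+}$ and $(X^*)^{E^-}$ is empty or has constant nonzero value. With Fact 1 and Lemma 2(a), this shows that all signs in rounds $1,\dots,t^*+1$ are firm. By Lemma 1, the decision of a holder of $Z$ in round $t^*+1$ is a clear-cut input. She votes 1 exactly when $\varphi$ is satisfiable. $\square$

## Appendix D. Proofs of Proposition 1 and Theorems 3 and 4

### D.1. Unanimity

Represent a profile by the indicators of the events $\{s_i=s\}$. The affine hull of all profiles has dimension $\sum_i(|\mathcal S_i|-1)$. By (2), $H_{t+1}$ is obtained from $H_t$ by imposing one linear equation, and it contains the true profile. If $H_{t+1}\ne H_t$, the dimension of the affine hull drops. So $H_{t+1}=H_t$ for some $t\le\sum_i(|\mathcal S_i|-1)$. From that round on, the rules and the votes repeat.

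Let $\Delta=\mathbb P_1-\mathbb P_0$. Since the tally is constant on $H_t$,
$$T_t\,\Delta(H_t)=\sum_i\Delta\big(H_t\cap\{A_{i,t}(s_i)=1\}\big),$$
$$(n-T_t)\,\Delta(H_t)=\sum_i\Delta\big(H_t\cap\{A_{i,t}(s_i)=0\}\big).$$
If $T_t>0$, the first sum is positive by (1), so $\Delta(H_t)>0$. The second sum is at most zero, which forces $T_t=n$. $\square$

### D.2. The Upper Bound

Multiply all probabilities of profiles by the product of the denominators in the input. Each quantity in step 1 of Algorithm 1 is then a sum, over profiles, of nonnegative integers computable in polynomial time from the input and the stored equations. Such a sum is a $\#\mathrm P$ function. The algorithm needs polynomially many of them, so SECRET-VOTE is in $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$.

For VERDICT, compute each tally by applying the current rules to the given profile, and stop at the round specified by Proposition 1. Together with Theorem 1, this proves Theorem 3. $\square$

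### D.3. The Tractable Cases

We implement step 1 of Algorithm 1 in round $\tau\le t$. All numbers involved have polynomially many bits.

(a) Associate with voter $i$ the vector $(A_{i,0}(s_i),\dots,A_{i,\tau-1}(s_i))$. Given $\theta$, these vectors are independent, and $H_\tau$ is the event that they add up to $(T_0,\dots,T_{\tau-1})$. Fix one voter's signal and add the other voters one at a time, keeping the distribution of the partial sum. That sum takes at most $(n+1)^\tau$ values.

(b) By induction and symmetry, voters with the same signal structure have the same rules. Membership in $H_\tau$ therefore depends only on how many voters of each kind have each signal. Fix one voter's signal and enumerate the at most $(n+1)^{gM}$ tables of counts for the others. The probability of each table is a product of multinomial probabilities.

(c) Each announced equation involves the voters of a single box. Hence $H_\tau$ is a product of one set per box, and its probability factors given $\theta$. This remains true after fixing one signal. Each factor is computed by enumerating at most $M^\beta$ profiles. $\square$
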